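\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{re}{Remark}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\large\bf INTERMEDIATE EFFICIENCY UNDER HEAVY TAILS:}
\centerline{\large\bf A PROOF BY SECOND MOMENTS}

\begin{quotation}
\noindent{\bf Abstract.}
Inglot proved that, under heavy-tailed local alternatives to uniformity, the Neyman-Pearson test has infinite intermediate efficiency with respect to the Kolmogorov-Smirnov test. We give a short proof which needs no moderate deviation theorem, no Bernstein inequality and no normal approximation. It rests on one elementary inequality, applied twice. A brief further argument gives the exact asymptotics of the ratio of sample sizes and covers the square integrable case as well.
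\end{quotation}

\section{Introduction and testing problem}\label{S1}

This note concerns the number of observations which the Kolmogorov-Smirnov (KS) test of uniformity needs to match the Neyman-Pearson (NP) test. The comparison is made in the intermediate sense of Kallenberg \cite{K}, in the pathwise form of Inglot et al.\ \cite{ILC}. Thus the alternatives approach the null distribution, the levels vanish subexponentially, and the powers stay away from 0 and 1.

For bounded alternatives the efficiency was computed by Inglot and Ledwina \cite{IL06}. Inglot \cite{I} extended their formula to square integrable alternatives and showed, as his main result, that the efficiency is infinite for densities with a singularity of order $t^{-r}$, $1/2\le r<1$. His is the only proof of the latter result that we know of. It combines two-sided estimates of logarithmic moments of all orders, Bernstein's inequality, Liapunov's central limit theorem, and the moderate deviation theorem for the KS statistic from \cite{IL90}.

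We prove the same theorem using only the first two moments of the log-likelihood ratio. Apart from the inequalities of Markov, Chebyshev and Cauchy-Schwarz, the proof quotes a single fact, also used in \cite{I}: the KS statistic is bounded in probability under the null hypothesis.\\

We keep the setting of \cite{I}. The observations $X_1,X_2,\ldots$ are i.i.d.\ on $[0,1]$, and the null hypothesis says that their law is the uniform law $P_0$. Given a density $f$ on $(0,1)$ and numbers $\theta_n\in(0,1)$ with $\theta_n\to0$, the alternative $P_{\theta_n}$ has the density
\begin{equation}\label{model}
p_n=1-\theta_n+\theta_nf .
\end{equation}
Integrals without limits are taken over $(0,1)$ with respect to Lebesgue measure. Put $\ell_n=\log p_n$, $S_n=\sum_{i=1}^n\ell_n(X_i)$ and
$$e_{0n}=\int\ell_n,\qquad \sigma_{0n}^2=\int\ell_n^2-e_{0n}^2,\qquad e_n=\int p_n\ell_n,\qquad s_n^2=\int p_n\ell_n^2 .$$
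So $e_n$ is the Kullback-Leibler divergence of $P_{\theta_n}$ from $P_0$. The natural scale of the problem will be
$$\lambda_n=\sqrt{ne_n}.$$

Fix $x\in\mathbb R$. The NP test rejects when $V_n=(S_n-ne_{0n})/(\sqrt n\sigma_{0n})$ is at least $x+b_n$, where $b_n=\sqrt n(e_n-e_{0n})/\sigma_{0n}$. Its critical region, level and power are therefore
\begin{equation}\label{region}
R_n=\{S_n\ge ne_n+x\sqrt n\,\sigma_{0n}\},\qquad \alpha_n=P_0^n(R_n),\qquad \beta_n=P_{\theta_n}^n(R_n).
\end{equation}

The KS statistic is $K_N=\sqrt N\sup_{0\le t\le1}|\hat F_N(t)-t|$, with $\hat F_N$ the empirical distribution function of $N$ observations. For $N\ge n$ its critical value $u_{N,n}$ is given by $P_0^N(K_N\ge u_{N,n})=\alpha_n$. Let $N_n$ be the least integer, not smaller than $n$, such that
\begin{equation}\label{Nn}
P_{\theta_n}^N(K_N\ge u_{N,n})\ge\beta_n\quad\mbox{for all }N\ge N_n .
\end{equation}
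The intermediate efficiency in question is $\lim N_n/n$.

Section \ref{S2} states the main theorem and Section \ref{S3} a refinement of it. The main theorem is proved in full in Sections \ref{S4} and \ref{S5}, and the refinement in Section \ref{S6}. For positive sequences, $y_n\asymp z_n$ means that $y_n=O(z_n)$ and $z_n=O(y_n)$, and $y_n\sim z_n$ means that $y_n/z_n\to1$. We always take $n$ so large that $\theta_n\le1/2$, and hence $p_n\ge1/2$.

\section{Heavy tailed case}\label{S2}

Suppose that for some $r\in[1/2,1)$, $C_1>0$ and $C_2\ge1$
\begin{equation}\label{tail}
f(t)\ge C_1t^{-r}\ \mbox{ for small }t>0,\qquad f(t)\le C_2t^{-r}\ \mbox{ for all }t\in(0,1).
\end{equation}
Every density satisfying condition (2.1) of \cite{I} with such an $r$ has this property. As in that paper, let
$$\kappa_{nr}^2=\theta_n^{1/r}\ \mbox{ if }r>1/2,\qquad \kappa_{nr}^2=\theta_n^2\log(1/\theta_n)\ \mbox{ if }r=1/2 .$$
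In both cases $\kappa_{nr}\to0$ and $\theta_n=o(\kappa_{nr})$. The shape of $f$ enters only through the following estimate.

\begin{pro}\label{P1}
Under (\ref{tail}) we have $e_n\asymp s_n^2\asymp\kappa_{nr}^2$.
\end{pro}

If in addition $n\kappa_{nr}^2\to\infty$, it follows that
\begin{equation}\label{cond}
e_n\to0,\qquad \lambda_n\to\infty,\qquad s_n^2=O(e_n).
\end{equation}
These three properties suffice to control the NP test.

\begin{pro}\label{P2}
If the alternatives (\ref{model}) satisfy (\ref{cond}), then for every $x\in\mathbb R$ there is $c>0$ such that, for large $n$,
$$\alpha_n\le\exp(-\lambda_n^2+2|x|\lambda_n)\qquad\mbox{and}\qquad c\le\beta_n\le1-c .$$
\end{pro}

Both propositions are proved in Section \ref{S5}.

\begin{thm}[Inglot \cite{I}, Theorem 1]\label{T1}
Assume that $f$ satisfies (\ref{tail}), that $\theta_n\to0$ and that $n\kappa_{nr}^2\to\infty$. Then, whatever $x\in\mathbb R$ is chosen in (\ref{region}),
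$$\lim_{n\to\infty}\frac{N_n}{n}=\infty .$$
\end{thm}

\begin{re}
Two observations shorten the proof. First, $e^{S_n}$ is a likelihood ratio and has mean 1 under $P_0^n$. So the level is bounded by Markov's inequality, without any higher moments. Second, all else that is needed about the tails is a pair of crude lower bounds, one for $S_n$ under the alternative and one for $K_N$ under the null hypothesis. Both are cases of Lemma \ref{L1} below.
\end{re}

\begin{re}
The plan of comparing the two tests through $\log\alpha_n$, and the triangle inequality (\ref{triangle}), are taken from \cite{I}. The Markov bound just mentioned and inequality (\ref{stein}) are the usual ingredients of Stein's lemma (see \cite{CT}, Section 11.8). Lemma \ref{L1} is an instance of the classical change of measure method, in the chi-square form familiar from minimax lower bounds (see \cite{T}, Chapter 2). An entropy form of the method, due to Mogulskii \cite{Mo}, was applied to the null distribution of $V_n$ for square integrable $f$ by Inglot \cite{I2}.
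\end{re}

\section{Exact asymptotics and square integrable case}\label{S3}

The results of this section are not needed for Theorem \ref{T1}. Write $A(t)=\int_0^t(f(v)-1)dv$ and $\|A\|_\infty=\sup_{0\le t\le 1}|A(t)|$.

\begin{thm}\label{T2}
If the alternatives (\ref{model}) satisfy (\ref{cond}), then for every $x\in\mathbb R$
$$\frac{N_n}{n}\sim\frac{e_n}{2\theta_n^2\|A\|_\infty^2}.$$
\end{thm}

\begin{cor}\label{C1}
(i) In Theorem \ref{T1}, $N_n/n\asymp\theta_n^{1/r-2}$ if $r>1/2$, and $N_n/n\asymp\log(1/\theta_n)$ if $r=1/2$.

(ii) If $0<\int(f-1)^2<\infty$ and $n\theta_n^2\to\infty$, then
$$\lim_{n\to\infty}\frac{N_n}{n}=\frac{\int(f-1)^2}{4\|A\|_\infty^2}.$$
\end{cor}

\begin{re}
Part (ii) is Theorem 2 of \cite{I}, where $f-1$ is normalized in $L_2$. The proof given there uses a further moderate deviation theorem, for triangular arrays. The ratio in Theorem \ref{T2} has the same form as in the calculation of local Bahadur efficiency (cf.\ \cite{N}).
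\end{re}

\section{Proof of Theorem \ref{T1}}\label{S4}

In place of a moderate deviation theorem we use the following bound, proved in Section \ref{S5}.

\begin{pro}\label{P3}
If $u\ge0$ and $2(u+1)\le\sqrt N$, then
$$P_0^N(K_N\ge u)\ge\tfrac14\exp\{-4(u+1)^2\}.$$
\end{pro}

By Proposition \ref{P1}, condition (\ref{cond}) holds and $\sqrt n\theta_n=o(\lambda_n)$. Fix an integer $M\ge1$ and take $N=Mn$. Since $\lambda_n=o(\sqrt n)$, Proposition \ref{P3} applies to $u=\lambda_n/3$. Together with Proposition \ref{P2} it gives, for large $n$,
$$P_0^N(K_N\ge\lambda_n/3)\ge\exp(-\lambda_n^2/2)>\alpha_n .$$
Hence $u_{N,n}>\lambda_n/3$.

The distribution function of $P_{\theta_n}$ is $t+\theta_nA(t)$, so
\begin{equation}\label{triangle}
\big|K_N-\sqrt N\theta_n\|A\|_\infty\big|\le\sqrt N\sup_{0\le t\le1}|\hat F_N(t)-t-\theta_nA(t)| .
\end{equation}
Under $P_{\theta_n}^N$ the right-hand side has the null distribution of $K_N$. It is thus bounded in probability, uniformly in $N$ and $n$. As $\sqrt N\theta_n=o(\lambda_n)$ and $\lambda_n\to\infty$, we obtain
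$$P_{\theta_n}^N(K_N\ge u_{N,n})\le P_{\theta_n}^N(K_N\ge\lambda_n/3)\to0 .$$
But $\beta_n\ge c>0$ by Proposition \ref{P2}. So for large $n$ the inequality in (\ref{Nn}) fails at $N=Mn$, which means that $N_n>Mn$. Since $M$ was arbitrary, the theorem follows.\hfill$\Box$

\section{Proofs of Propositions \ref{P1}, \ref{P2} and \ref{P3}}\label{S5}

\subsection{Auxiliary inequalities}

\begin{lm}\label{L1}
Let $P$ be a probability measure, with expectation $E$. Let $h$ and $w$ be functions such that $0<Eh^2<\infty$, $|w|\le1$ and $Ew=0$. Then for every $m\ge1$
$$P^m\left(\sum_{i=1}^m(h(X_i)-Eh)\ge mE(wh)-2\sqrt{mEh^2}\right)\ge\frac14\exp(-mEw^2).$$
\end{lm}

\noindent{\bf Proof.} Call the event $B$, and define a probability measure by $dQ=(1+w)dP$. Under $Q^m$ the sum has mean $mE(wh)$ and variance at most $2mEh^2$. So $Q^m(B)\ge1/2$ by Chebyshev's inequality. By the Cauchy-Schwarz inequality,
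$$Q^m(B)^2\le P^m(B)\,[E(1+w)^2]^m=P^m(B)(1+Ew^2)^m\le P^m(B)\exp(mEw^2).$$
The two bounds give the lemma.\hfill$\Box$\\

Next let $\varphi(y)=y\log y-y+1=\int_0^{\log y}ze^zdz$. For $y\ge1/2$,
\begin{equation}\label{phi}
\tfrac14\log^2y\le\varphi(y)\le y\log^2y\le(y-1)^2 .
\end{equation}
The first two inequalities hold because $1/2\le e^z\le2y$ on the range of integration. The last one is $|z|\le|2\sinh(z/2)|$ at $z=\log y$. Since $e_n=\int\varphi(p_n)$, we get
\begin{equation}\label{chain}
\sigma_{0n}^2\le\int\ell_n^2\le4e_n\le4s_n^2 .
\end{equation}

\subsection{Proof of Proposition \ref{P1}}

By (\ref{chain}) it is enough to bound $\int\ell_n^2$ from below and $s_n^2$ from above by positive multiples of $\kappa_{nr}^2$. Put $\tau=\theta_n^{1/r}$. Then $\tau=O(\kappa_{nr}^2)$ and, by direct integration,
\begin{equation}\label{int}
\theta_n^2\int_\tau^bt^{-2r}dt\asymp\kappa_{nr}^2\quad\mbox{for each fixed }b\in(0,1].
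\end{equation}
Choose $b$ such that $f(t)-1\ge C_1t^{-r}/2$ on $(0,b)$, and let $n$ be so large that $\tau<b$.

On $(\tau,b)$ we have $1\le p_n\le2C_2$, so $\ell_n\ge(p_n-1)/p_n\ge C_1\theta_nt^{-r}/(4C_2)$. The lower bound follows from (\ref{int}).

On $(0,\tau)$ we have $1\le p_n\le2C_2(t/\tau)^{-r}$. On $(\tau,1)$, (\ref{phi}) gives $p_n\ell_n^2\le(p_n-1)^2\le C_2^2\theta_n^2t^{-2r}$. Substituting $t=\tau v$ on the first interval, we find
$$s_n^2\le\tau\int_0^12C_2v^{-r}\log^2(2C_2v^{-r})\,dv+C_2^2\theta_n^2\int_\tau^1t^{-2r}dt=O(\kappa_{nr}^2),$$
because the first integral is a finite constant for $r<1$.\hfill$\Box$

\subsection{Proof of Proposition \ref{P2}}

By (\ref{chain}), the threshold for $S_n$ in (\ref{region}) differs from $ne_n=\lambda_n^2$ by at most $2|x|\lambda_n$. As $e^{S_n}$ has mean 1 under $P_0^n$, the bound on $\alpha_n$ is Markov's inequality.

Choose $C$ such that $s_n^2\le C^2e_n$ for large $n$. Put $k=2C+2|x|+1$ and $\varepsilon=k/\lambda_n$, so that $\varepsilon\le1$ for large $n$. Apply Lemma \ref{L1} with
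$$P=P_{\theta_n},\qquad m=n,\qquad h=\ell_n,\qquad w=\varepsilon(1-1/p_n).$$
Here $Ew=\varepsilon\int(p_n-1)=0$, and $p_n\ge1/2$ implies both $|w|\le1$ and $|w|\le2\varepsilon|\ell_n|$. Also $e_{0n}\le\int(p_n-1)=0$. Therefore
$$nE(wh)=n\varepsilon(e_n-e_{0n})\ge k\lambda_n,\qquad nEh^2\le C^2\lambda_n^2,\qquad nEw^2\le4C^2k^2,$$
and the lemma yields
$$\beta_n\ge P_{\theta_n}^n\big(S_n-ne_n\ge(2|x|+1)\lambda_n\big)\ge\tfrac14\exp(-4C^2k^2)=:c .$$
Replacing $(h,w)$ by $(-h,-w)$ gives $1-\beta_n\ge c$.\hfill$\Box$

\subsection{Proof of Proposition \ref{P3}}\label{S54}

Let $h=1$ on $[0,1/2]$ and $h=-1$ on $(1/2,1]$. Then
\begin{equation}\label{sign}
K_N\ge\sqrt N\big(\hat F_N(1/2)-1/2\big)=\frac1{2\sqrt N}\sum_{i=1}^Nh(X_i).
\end{equation}
Apply Lemma \ref{L1} with $P=P_0$, $m=N$ and $w=2(u+1)h/\sqrt N$. It shows that $\sum h(X_i)\ge2u\sqrt N$ with probability at least $\frac14\exp\{-4(u+1)^2\}$.\hfill$\Box$\\

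The proof of Theorem \ref{T1} is now complete.

\section{Proofs of Theorem \ref{T2} and Corollary \ref{C1}}\label{S6}

For the exact constant we quote two standard results. The Dvoretzky-Kiefer-Wolfowitz inequality, in the form of Massart \cite{Ma}, states that $P_0^N(K_N\ge u)\le2e^{-2u^2}$ for all $N\ge1$ and $u\ge0$. Pinsker's inequality (\cite{T}, Lemma 2.5) states that the Kullback-Leibler divergence of $Q$ from $P$ is at least $2\sup_B|Q(B)-P(B)|^2$. In particular, $e_n\ge2\theta_n^2\|A\|_\infty^2$.

Moreover, let $P$ and $Q$ be equivalent probability measures and $\Lambda=\log(dQ/dP)$. For any event $B$ and real $y$, integrating $dP=e^{-\Lambda}dQ$ over $B\cap\{\Lambda\le y\}$ gives
\begin{equation}\label{stein}
P(B)\ge e^{-y}\big[Q(B)-Q(\Lambda>y)\big].
\end{equation}

\noindent{\bf Proof of Theorem \ref{T2}.} Use (\ref{stein}) with $P=P_0^n$, $Q=P_{\theta_n}^n$, $B=R_n$ and $y=\lambda_n^2+\lambda_n^{3/2}$. Under $Q$ the variable $\Lambda=S_n$ has mean $\lambda_n^2$ and variance $O(\lambda_n^2)$. Hence $Q(\Lambda>y)\to0$, while $Q(B)\ge c$. Combined with the upper bound on $\alpha_n$ in Proposition \ref{P2}, this shows that
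\begin{equation}\label{level}
-\log\alpha_n\sim\lambda_n^2 .
\end{equation}

We claim that
\begin{equation}\label{crit}
u_{N,n}\sim\lambda_n/\sqrt2\quad\mbox{uniformly in }N\ge n .
\end{equation}
The upper bound follows from (\ref{level}) and the Dvoretzky-Kiefer-Wolfowitz inequality. For the lower bound fix $\gamma\in(0,1)$ and put $\varepsilon=\gamma\lambda_n\sqrt{2/N}$. Since $\varepsilon\le\sqrt{2e_n}\to0$, the estimates below are uniform in $N\ge n$. Let $P=P_0^N$, and let $Q$ be the law of $N$ independent observations with density $1+\varepsilon h$, where $h$ is as in Section \ref{S54}.

Under $Q$ the right-hand side of (\ref{sign}) has mean $\gamma\lambda_n/\sqrt2$ and variance at most $1/4$. So the event $B=\{K_N\ge\gamma^2\lambda_n/\sqrt2\}$ satisfies $Q(B)\to1$. Also under $Q$, the variable $\Lambda=\sum\log(1+\varepsilon h(X_i))$ has mean
$$\frac N2\big[\varphi(1+\varepsilon)+\varphi(1-\varepsilon)\big]\sim\frac{N\varepsilon^2}2=\gamma^2\lambda_n^2$$
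and variance $O(N\varepsilon^2)=O(\lambda_n^2)$. Thus $Q(\Lambda>\gamma\lambda_n^2)\to0$. By (\ref{stein}) and (\ref{level}), $P(B)\ge(1-o(1))\exp(-\gamma\lambda_n^2)>\alpha_n$ for large $n$, whence $u_{N,n}>\gamma^2\lambda_n/\sqrt2$. Letting $\gamma\to1$ proves (\ref{crit}).

Finally put $N_n^*=\lambda_n^2/(2\theta_n^2\|A\|_\infty^2)$. Pinsker's inequality gives $N_n^*\ge n$. By (\ref{triangle}), under $P_{\theta_n}^N$ the difference
$$K_N-\sqrt{N/N_n^*}\;\lambda_n/\sqrt2$$
is bounded in probability, uniformly in $N$ and $n$. Fix $\eta\in(0,1)$. In view of (\ref{crit}), the power of the KS test tends to 0 uniformly over $n\le N\le(1-\eta)N_n^*$ (a range which may be empty), and to 1 uniformly over $N\ge(1+\eta)N_n^*$. Since $c\le\beta_n\le1-c$ and $N_n\ge n$, for large $n$ we have
$$(1-\eta)N_n^*<N_n\le(1+\eta)N_n^*+1 .$$
Hence $N_n\sim N_n^*$.\hfill$\Box$\\

\noindent{\bf Proof of Corollary \ref{C1}.} Part (i) follows from Theorem \ref{T2} and Proposition \ref{P1}. For (ii), note that $\varphi(p_n)/\theta_n^2\to(f-1)^2/2$ pointwise, and that $0\le\varphi(p_n)\le p_n\ell_n^2\le\theta_n^2(f-1)^2$ by (\ref{phi}). So $s_n^2=O(\theta_n^2)$ and, by dominated convergence, $e_n\sim\frac12\theta_n^2\int(f-1)^2$. Thus (\ref{cond}) holds and Theorem \ref{T2} gives the limit.\hfill$\Box$

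\end{document}
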